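# The active set of a state-constrained optimal control problem with small control cost: generic interior regularity and a sharp criterion at the boundary

Claude

*Autonomous unpublished manuscript*

**Summary.** Distributed optimal control of the Poisson equation under a state constraint $y\le\psi$ is studied in two and three dimensions, for smooth data and small control cost $\alpha$. On compact subsets of the domain, the boundary of the active set is shown to be $C^\infty$, except possibly where $y_d-\psi$ is of order $\alpha^{1/2}$ and its gradient is of order $\alpha^{1/4}$. For generic data this exceptional set is empty once $\alpha$ is small. Near smooth boundary points with $\psi/\theta<y_d<\psi$, where $\theta=1+e^{-3\pi/4}/\sqrt2$, the active set is instead a smooth hypersurface. On smooth domains these results decide, for an open dense set of data and all sufficiently small $\alpha$, whether the geometric assumptions behind the level set method of Hintermüller and Ring hold. The main tool is an extension theorem: on a smaller ball, every local solution of the underlying fourth order obstacle problem coincides with a global solution for a smoothly perturbed load.

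*Mathematics Subject Classification (2020):* 35R35, 49K20, 35J86, 35B25

## 1 Introduction

We study the geometry of the active set in the problem

$$
\begin{aligned}
&\text{minimize} && \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\\
&\text{subject to} && -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Sigma=\partial\Omega,\qquad y\le\psi\ \text{ in }\Omega,
\end{aligned}\tag{1.1}
$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, the functions $y_d$ and $\psi$ are smooth, and $\psi>0$ on $\Sigma$.

The Lagrange multiplier of (1.1) is a measure [6], which for smooth data also lies in $H^{-1}$ [7]. If the active set is the closure of a smooth open set, the multiplier consists of a volume density and a surface density [4]. Hintermüller and Ring [11] used this structure to rewrite the optimality system as a free boundary problem, which they solved by a level set method. They observed that their assumptions on the active set cannot be verified without a regularity theory for generic solutions, and they raised the question of such a theory.

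The question concerns an obstacle problem of fourth order. For the biharmonic operator, Frehse [10] proved that second derivatives of solutions are locally bounded. Caffarelli and Friedman [5] proved their continuity in the plane. They also showed that the planar free boundary lies on a $C^1$ curve where the Laplacians of solution and obstacle differ. Aleksanyan [1] obtained $C^{1,\gamma}$ free boundaries for the zero obstacle, for solutions that are nearly one-dimensional, vanish on one side of a slab, and have a non-tangentially accessible positivity set. Stability of an already smooth contact set was studied by Schaeffer [17] for membranes and by Léger and Pozzolini [14] for plates. For the second order obstacle problem, generic regularity is known up to dimension four [9], and recent preprints treat dimensions five and six [12], [18]. That theory uses the comparison principle, which fails for (1.1). We know of no earlier condition on the data that guarantees a smooth active set for (1.1) without symmetry.

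Our aim is to answer the question of [11] for small $\alpha$. On compact subsets of $\Omega$ we prove that the active set is described, up to an error $O(\sqrt\alpha)$ in the inequality, by

$$
y_d-\psi\ \ge\ (4\alpha)^{1/4}\,|\nabla(y_d-\psi)|.
$$

Its boundary is smooth except near degenerate zeros of $y_d-\psi$. Close to $\Sigma$ a second effect occurs. Problems with cheap control have boundary layers [15], and here the layer overshoots the target by the factor $\theta\approx1.067$. The constraint can therefore be active where the target is strictly feasible. We prove that the active set is then a smooth sheet without interior, on which one of the interface conditions of [11] fails.

Energy estimates show that the solution is close in $L^2$ to explicit one-dimensional profiles. The difficulty is to deduce anything about the active set from this, since no maximum principle and no a priori geometric information is available. We do so with an extension theorem. It converts local closeness in $L^2$ into a global perturbation of the load that is small in every $C^k$ norm, so that the implicit function theorem applies.

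Section 2 contains the optimality conditions and the main results. The extension theorem is proved in section 3, and section 4 derives a local regularity theorem from it. Sections 5 and 6 treat the interior and the boundary layer. The implicit function argument is given in Appendix A.

## 2 First Order Optimality Conditions and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain which is convex or of class $C^{1,1}$. Let $y_d,\psi\in C^\infty(\bar\Omega)$ with $\psi>0$ on $\Sigma$, and let $0<\alpha\le1$. Then (1.1) has a unique solution $(y^*,u^*)$, and $y^*\in H^2(\Omega)\cap H^1_0(\Omega)\subset C(\bar\Omega)$. We write

$$
g=y_d-\psi,\qquad \varepsilon=(4\alpha)^{1/4},\qquad w^*=\psi-y^*,\qquad \mathcal A^*=\{w^*=0\},\qquad \Gamma^*=\partial\mathcal A^*.
$$

The active set $\mathcal A^*$ is a compact subset of $\Omega$. Comparison with a fixed feasible state bounds $\|w^*\|_{L^2(\Omega)}$ independently of $\alpha$. Eliminating the control gives

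$$
\alpha\int_\Omega(\Delta w^*-\Delta\psi)\Delta v+\int_\Omega(w^*+g)v\ge0\tag{2.1}
$$

for all $v\in H^2(\Omega)\cap H_0^1(\Omega)$ with $w^*+v\ge0$. The Lagrange multiplier is the nonnegative measure

$$
\lambda^*=\alpha\Delta^2w^*+w^*+g-\alpha\Delta^2\psi,\tag{2.2}
$$

and it is concentrated on $\mathcal A^*$.

The assumptions made in [11] are the following.

(A1) $\Gamma^*$ is the boundary of $\operatorname{int}\mathcal A^*$ and also the boundary of the inactive set within $\Omega$.

(A2) $\mathcal A^*$ has interior points.

(A3) Traces and Green's formula are available on $\operatorname{int}\mathcal A^*$ and on $\Omega\setminus\mathcal A^*$.

We call $x\in\Gamma^*$ *regular* if, near $x$, the set $\mathcal A^*$ is one closed side of a $C^\infty$ hypersurface. We call $x$ a *sheet point* if, near $x$, the set $\mathcal A^*$ is itself a $C^\infty$ hypersurface. If $\mathcal A^*\neq\emptyset$ and all points of $\Gamma^*$ are regular, then (A1)–(A3) hold. A single sheet point violates (A1).

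**Theorem 1** *Let $\mathcal C\subset\Omega$ be compact and put $\Phi_\alpha=\varepsilon|\nabla g|-g$. There are $\alpha_0,C>0$ such that the following holds for $\alpha\le\alpha_0$ and $x\in\mathcal C$.*

*(a) If $\Phi_\alpha(x)<-C\varepsilon^2$, then $x\in\operatorname{int}\mathcal A^*$. If $\Phi_\alpha(x)>C\varepsilon^2$, then $x\notin\mathcal A^*$.*

*(b) If $x\in\Gamma^*$ and $|g(x)|+\varepsilon|\nabla g(x)|>C\varepsilon^2$, then $x$ is regular. Near $x$,*

$$
\lambda^*=(g-\alpha\Delta^2\psi)\,dx|_{\mathcal A^*}+\lambda_s\,dS|_{\Gamma^*},\qquad
\big|\lambda_s(x)-\sqrt\alpha\,|\nabla g(x)|\big|\le C\varepsilon^3.
$$

*The same constants serve for all targets $y_d+t$ with $|t|\le1$.*

**Corollary 1** (Generic interior regularity) *Let $\mathcal C\subset\Omega$ be compact. Let $T_\alpha$ be the set of $t\in[-1,1]$ for which the problem with target $y_d+t$ has a non-regular point of $\Gamma^*$ in $\mathcal C$. Then almost every $t$ lies outside $T_\alpha$ for all sufficiently small $\alpha$, and the outer measure of $T_\alpha$ tends to zero as $\alpha\to0$. This measure is $O(\sqrt\alpha)$ if the critical points of $g$ in $\mathcal C$ are nondegenerate.*

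For the behavior near $\Sigma$ we set

$$
\theta=1+\frac{e^{-3\pi/4}}{\sqrt2},\qquad K(t)=\cosh t\sin t-\sinh t\cos t.
$$

Let $\sigma_*\approx2.365$ be the first positive zero of $K''$. At points of $\Sigma$ we define $\sigma$ by

$$
\frac{-2\sin2\sigma}{K''(\sigma)}=\frac{y_d}{\psi-y_d},\quad \frac{3\pi}4<\sigma<\sigma_*,\qquad\text{if }\ \psi/\theta<y_d<\psi,\tag{2.3a}
$$

$$
\frac{\sinh2\sigma+\sin2\sigma}{K''(\sigma)}=\frac{y_d}{y_d-\psi},\quad 0<\sigma<\sigma_*,\qquad\text{if }\ y_d>\psi.\tag{2.3b}
$$

Unique solvability is shown in section 6. We denote by $d(x)$ the distance from $x$ to $\Sigma$ and by $\xi(x)$ the nearest point of $\Sigma$.

**Theorem 2** *Let $\Sigma$ be $C^\infty$ near $x_0\in\Sigma$, and suppose that $y_d(x_0)\notin\{\psi(x_0)/\theta,\ \psi(x_0)\}$. There are $\alpha_0,d_0>0$ and a neighborhood $\Sigma_0$ of $x_0$ in $\Sigma$ such that, for $\alpha\le\alpha_0$, the following holds in $\{x\in\Omega: d(x)<d_0,\ \xi(x)\in\Sigma_0\}$.*

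*(i) If $y_d(x_0)<\psi(x_0)/\theta$, the active set is empty.*

*(ii) If $\psi(x_0)/\theta<y_d(x_0)<\psi(x_0)$, then $\mathcal A^*=\{d=\varepsilon\,\sigma_\alpha(\xi)\}$. On this sheet,*

$$
u^*+\Delta\psi=\frac{\psi-y_d}{\sqrt\alpha}+O(\alpha^{-1/4}).
$$

*(iii) If $y_d(x_0)>\psi(x_0)$, then $\mathcal A^*=\{d\ge\varepsilon\,\sigma_\alpha(\xi)\}$.*

*In (ii) and (iii), $\sigma_\alpha\in C^\infty(\Sigma_0)$ and $\sigma_\alpha=\sigma+O(\varepsilon)$ uniformly on $\Sigma_0$.*

In case (ii) the condition $u^*=-\Delta\psi$ on $\Gamma^*$, which is part of [11, (2.15b)], thus fails by an amount of order $\alpha^{-1/2}$.

**Corollary 2** (Criterion for (A1)–(A3)) *Let $\Omega$ be of class $C^\infty$.*

*(a) Suppose that $0$ is a regular value of $g$ in $\Omega$ and that $y_d/\psi$ omits the interval $[1/\theta,1]$ on $\Sigma$. Then all points of $\Gamma^*$ are regular for sufficiently small $\alpha$. For such $\alpha$, (A1)–(A3) hold if $g$ is positive somewhere, and $\mathcal A^*=\emptyset$ otherwise.*

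*(b) If $y_d/\psi$ takes a value in $(1/\theta,1)$ on $\Sigma$, then (A1) fails for all sufficiently small $\alpha$.*

*For each $\psi$, the targets covered by (a) or (b) form an open dense subset of $C^\infty(\bar\Omega)$.*

## 3 Extension of local solutions

On the length scale $\varepsilon$, the operator in (2.2) becomes a multiple of

$$
L=\Delta^2+4.
$$

We call $w\in H^2(U)$ a *solution with load $G$* in an open set $U$ if

$$
w\ge0,\qquad \lambda:=Lw+G\ge0,\qquad \langle\lambda,\zeta w\rangle=0\quad\text{for all }\zeta\in C_c^\infty(U).
$$

Brackets denote the pairing of $H^{-2}$ with $H^2_0$. By mollification, $\langle\lambda,v\rangle\ge0$ for every nonnegative $v\in H^2(U)$ with compact support. For any $M>0$, (2.1) shows that

$$
W(X)=\frac{w^*(x_0+\varepsilon X)}M\quad\text{is a solution with load}\quad G(X)=\frac4M\,(g-\alpha\Delta^2\psi)(x_0+\varepsilon X).\tag{3.1}
$$

Let $w_1,w_2$ be solutions with loads $G_1,G_2\in L^2(U)$, let $z=w_1-w_2$, and let $\varphi\in C_c^\infty(U)$. Then

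$$
\langle Lz,\varphi^4z\rangle+\Lambda=\int(G_2-G_1)\varphi^4z,\qquad
\Lambda=\langle\lambda_1,\varphi^4w_2\rangle+\langle\lambda_2,\varphi^4w_1\rangle\ge0.\tag{3.2}
$$

### 3.1 Energy estimates

Norms without a subscript are $L^2$ norms.

**Lemma 1** *Let $U$ be bounded and open, $z\in H^2(U)$, $0\le F\in L^2(U)$ and $\Lambda\ge0$. Let $0\le\varphi\in C_c^\infty(\mathbb R^n)$ satisfy $\varphi z\in H^1_0(U)$. If*

$$
\int_U\Delta z\,\Delta(\varphi^4z)+4\int_U\varphi^4z^2+\Lambda\le\int_UF\big(|\Delta(\varphi^4z)|+\varphi^4|z|\big),\tag{3.3}
$$

*then, with $C=C(n)$,*

$$
\|\varphi^2\Delta z\|^2+\|\varphi^2z\|^2+\Lambda\le C\|\varphi^2F\|^2+C\big\|(|\nabla\varphi|^2+\varphi|D^2\varphi|)z\big\|^2.
$$

*Proof.* Put $A=\|\varphi^2\Delta z\|$, $I=\|\varphi|\nabla\varphi|\nabla z\|$ and $P=\|(|\nabla\varphi|^2+\varphi|D^2\varphi|)z\|$. Integration by parts gives $I^2\le AP+2IP$, hence $I^2\le2AP+4P^2$. We have

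$$
\Delta(\varphi^4z)=\varphi^4\Delta z+\varphi^2b,\qquad b=8\varphi\nabla\varphi\cdot\nabla z+(12|\nabla\varphi|^2+4\varphi\Delta\varphi)z,
$$

and therefore $\|b\|\le A/4+CP$. Inserting this into (3.3) yields

$$
\tfrac34A^2+4\|\varphi^2z\|^2+\Lambda\le CAP+C\|\varphi^2F\|\big(A+P+\|\varphi^2z\|\big).
$$

Young's inequality completes the proof. □

**Lemma 2** *Let $R\ge3$ and $U\subset B_R$. Suppose that the hypotheses of Lemma 1 hold with $\Lambda=0$ for every $\varphi\in C_c^\infty(B_R)$ with $0\le\varphi\le1$. Then, with $\eta,C>0$ depending only on $n$,*

$$
\int_{U\cap B_2}\big((\Delta z)^2+z^2\big)\le C\int_Ue^{-\eta|X|}F^2+Ce^{-\eta R}\int_Uz^2.
$$

*Proof.* Take $\varphi=\chi\exp\big(-\frac\eta4\sqrt{1+|X|^2}\big)$, where the cutoff $\chi\in C_c^\infty(B_R)$ equals $1$ on $B_{R-1}$ and has derivatives bounded independently of $R$. The quantity $|\nabla\varphi|^2+\varphi|D^2\varphi|$ is at most $C\eta\varphi^2$ on $B_{R-1}$ and at most $Ce^{-\eta R/2}$ elsewhere. For small $\eta$, the contribution of $B_{R-1}$ is absorbed by the left side of the estimate in Lemma 1. □

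### 3.2 The extension theorem

Let $0<r\le1$, $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{n-1}$ and $Q=\mathbb T\times(-r,r)$. Fix a nonnegative $w_0\in H^2(Q)$ and put

$$
\mathcal K=\{v\in w_0+H_0^2(Q):v\ge0\}.
$$

For $G\in H^{-2}(Q)$ let $S(G)\in\mathcal K$ be the unique solution of

$$
\langle LS(G)+G,\ v-S(G)\rangle\ge0\qquad\text{for all }v\in\mathcal K.\tag{3.4}
$$

Since $L$ is coercive on $H^2_0(Q)$, the map $S:H^{-2}(Q)\to H^2(Q)$ is Lipschitz continuous. Testing with $S(G)+\zeta$ for $\zeta\geq 0$, and with $(1\pm\zeta)S(G)$ for $|\zeta|\le 1$, shows that $S(G)$ is a solution with load $G$ in $Q$.

**Theorem 3** *Let $0<\rho\le r$ and $G\in L^2(Q)$, and let $w$ be any solution with load $G$ in $B_\rho$. There is a function $f\in C_c^\infty(B_\rho)$, vanishing on $B_{\rho/2}$, such that*

$$
w=S(G+f)\quad\text{in }B_{\rho/2}
$$

*and, for every $k\geq 0$,*

$$
\|f\|_{C^k}\le C(n,\rho,k)\,\|w-S(G)\|_{L^2(B_\rho)}.
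$$

No smallness is required, and nothing is assumed about the contact sets. The proof iterates the next lemma. The choice of a good gluing layer in it is De Giorgi's slicing device, familiar from $\Gamma$-convergence [8].

**Lemma 3** *In the setting of Theorem 3, let $\rho/2\le\rho''<\rho'\le\rho$, $\ell=\rho'-\rho''$ and $0<\tau<1$. Let $\bar G\in L^2(Q)$ agree with $G$ on $B_{\rho'}$, and put $\delta=\|w-S(\bar G)\|_{L^2(B_{\rho'})}$. Then there is $f\in C_c^\infty(B_{\rho'}\setminus\bar B_{\rho''})$ with*

$$
\|w-S(\bar G+f)\|_{L^2(B_{\rho''})}\le\tau\delta,\qquad \|f\|_{C^k}\le C_k(\tau\ell)^{-p_k}\delta\quad\text{for all }k.
$$

*The constants $C_k$ and $p_k$ depend only on $n$ and $k$.*

*Proof.* Write $\bar w=S(\bar G)$ and $z=w-\bar w$, and let $\lambda,\bar\lambda$ be the multipliers of $w,\bar w$. Choose a standard cutoff $\varphi\in C_c^\infty(B_{\rho'})$ equal to $1$ on $B_{\rho'-\ell/4}$. By (3.2), Lemma 1 and the interior $H^2$ estimate for the Laplacian,

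$$
\langle\lambda,\varphi^4\bar w\rangle+\langle\bar\lambda,\varphi^4w\rangle+\|z\|^2_{H^2(B_{\rho'-\ell/3})}\le C\ell^{-4}\delta^2.\tag{3.5}
$$

*Gluing.* Divide the shell $\rho''+\ell/3<|X|<\rho'-\ell/3$ into $N$ shells of equal width. Let the cutoff $\chi_i$ decrease from $1$ to $0$ inside the $i$-th shell, with $|D^j\chi_i|\le C_j(N/\ell)^j$. Since $\sum_i\chi_i(1-\chi_i)\le\varphi^4$, one of these functions, denoted by $\chi$, satisfies

$$
\Lambda_\chi:=\langle\lambda,\chi(1-\chi)\bar w\rangle+\langle\bar\lambda,\chi(1-\chi)w\rangle\le CN^{-1}\ell^{-4}\delta^2.\tag{3.6}
$$

Put $\hat w=\chi w+(1-\chi)\bar w\in\mathcal K$ and $\hat f=\chi Lz-L(\chi z)$. Then

$$
L\hat w+\bar G+\hat f=\chi\lambda+(1-\chi)\bar\lambda.
$$

Let $v\in\mathcal K$. Positivity and complementarity give

$$
\langle\lambda,\chi(v-\hat w)\rangle\ge-\langle\lambda,\chi(1-\chi)\bar w\rangle.
$$

Since $\bar w+(1-\chi)(v-\bar w)\in\mathcal K$, (3.4) and complementarity give

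$$
\begin{aligned}
\langle\bar\lambda,(1-\chi)(v-\hat w)\rangle
&=\langle\bar\lambda,(1-\chi)(v-\bar w)\rangle-\langle\bar\lambda,\chi(1-\chi)z\rangle\\
&\ge-\langle\bar\lambda,\chi(1-\chi)w\rangle.
\end{aligned}
$$

Hence $\langle L\hat w+\bar G+\hat f,\ v-\hat w\rangle\ge-\Lambda_\chi$. We take $v=S(\bar G+\hat f)$ and add the variational inequality for this function, tested with $\hat w$. The result is

$$
\|\hat w-S(\bar G+\hat f)\|_{H^2(Q)}^2\le C\Lambda_\chi.\tag{3.7}
$$

*Smoothing.* The distribution $\hat f$ is supported in the chosen shell and contains at most three derivatives of $z$. By (3.5),

$$
\|\hat f\|_{H^{-1}}\le CN^4\ell^{-6}\delta.
$$

Let $f$ be the mollification of $\hat f$ at a scale $\beta<\ell/3$. It has the required support, and

$$
\|f-\hat f\|_{H^{-2}}\le C\beta\|\hat f\|_{H^{-1}},\qquad \|f\|_{C^k}\le C_k\beta^{-k-1-n/2}\|\hat f\|_{H^{-1}}.
$$

On $B_{\rho''}$ we have $\hat w=w$. Thus (3.6), (3.7) and the Lipschitz continuity of $S$ imply

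$$
\|w-S(\bar G+f)\|_{L^2(B_{\rho''})}\le C\big(N^{-1/2}\ell^{-2}+\beta N^4\ell^{-6}\big)\delta.
$$

It remains to choose $N=\lceil C'\tau^{-2}\ell^{-4}\rceil$ and $\beta=\tau\ell^6/(C'N^4)$ with $C'$ large. □

*Proof of Theorem 3.* Put $\rho_j=\rho(1+2^{-j})/2$ and $G^{(0)}=G$. For $j=0,1,\dots$ apply Lemma 3 with $\rho'=\rho_j$, $\rho''=\rho_{j+1}$, $\tau=2^{-j-1}$ and $\bar G=G^{(j)}$. Call the resulting function $f_j$ and set $G^{(j+1)}=G^{(j)}+f_j$. This load agrees with $G$ on $B_{\rho_{j+1}}$, so the construction can be continued.

The errors $\delta_j=\|w-S(G^{(j)})\|_{L^2(B_{\rho_j})}$ and the corrections satisfy

$$
\delta_j\le2^{-j(j+1)/2}\delta_0,\qquad \|f_j\|_{C^k}\le C(n,\rho,k)\,4^{jp_k}\,2^{-j(j+1)/2}\delta_0.
$$

Hence $f=\sum_jf_j$ converges in every $C^k$ and obeys the stated bounds. It has compact support in $B_\rho$ and vanishes on $B_{\rho/2}$. Since $S$ is continuous and $\delta_j\to0$, we obtain $w=S(G+f)$ in $B_{\rho/2}$. □

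## 4 Shape Sensitivity Analysis

A *profile* is a pair $(w_0,G_0)$ of functions of $t=X_n\in[-r,r]$. We require that $G_0$ is smooth, that $w_0\in C^2[-r,r]$ is smooth on $[-r,0]$ and on $[0,r]$, and that $w_0(0)=w_0'(0)=0$. With

$$
\kappa=w_0''(0),\qquad a=w_0'''(0+)-w_0'''(0-),
$$

one of the following must hold.

(P0) *Full contact:* $w_0=0$ and $G_0>0$ on $[-r,r]$.

(P1) *One-sided contact:* $w_0=0$ and $G_0>0$ on $[-r,0]$; $w_0>0$ and $Lw_0+G_0=0$ on $(0,r]$; and $a>0$.

(P2) *Sheet:* $w_0>0$ and $Lw_0+G_0=0$ for $t\ne0$; and $a,\kappa>0$.

From now on the set $\mathcal K$ and the map $S$ are formed with this $w_0$.

**Proposition 1** *For each profile there are $\delta_0,C>0$ with the following property. Let $f\in C^\infty(\bar Q)$ with $\|f\|_{C^6}\le\delta\le\delta_0$, and put $G=G_0+f$ and $w=S(G)$.*

*In case (P0), $w=0$. In the other cases there is $h\in C^\infty(\mathbb T)$ such that*

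$$
\{w=0\}=\{X_n\le h(X')\}\ \text{ in case (P1)},\qquad \{w=0\}=\{X_n=h(X')\}\ \text{ in case (P2)}.
$$

*The function $w$ is of class $C^2$ and is smooth up to the graph of $h$ from either side. Moreover,*

$$
Lw+G=G\,dX|_{\{w=0\}}+\tilde a\,dS|_{\{X_n=h\}},\tag{4.1}
$$

$$
\|h\|_{C^2}+\sup_{\{X_n=h\}}\big(|\tilde a-a|+|\Delta w-\kappa|\big)\le C\delta.\tag{4.2}
$$

*The constants are uniform over families of profiles of one type, with the same $r$, that are compact in the $C^\infty$ topology on each half interval.*

*Proof.* The proof is given in Appendix A. □

Theorem 3 turns this statement about smooth global perturbations into a local regularity theorem.

**Theorem 4** *For each profile there is $\delta_1>0$ with the following property. Let $w$ be a solution in $B_r$ with load $G\in C^\infty(\bar B_r)$, and suppose that*

$$
\|w-w_0\|_{L^2(B_r)}+\|G-G_0\|_{C^6(\bar B_r)}\le\delta\le\delta_1.
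$$

*Then all conclusions of Proposition 1 hold for $w$ in $B_{r/4}$, with the same uniformity of constants.*

*Proof.* Choose $\zeta\in C_c^\infty(B_r)$ equal to $1$ on $B_{r/2}$, and put $G_1=G_0+\zeta(G-G_0)$. Since $S(G_0)=w_0$ and $S$ is Lipschitz continuous, $\|w-S(G_1)\|_{L^2(B_{r/2})}\le C\delta$.

Theorem 3 with $\rho=r/2$ provides a smooth $f_1$, vanishing on $B_{r/4}$, such that $\|f_1\|_{C^6}\le C\delta$ and $w=S(G_1+f_1)$ in $B_{r/4}$. Now apply Proposition 1 to $f=\zeta(G-G_0)+f_1$. □

## 5 The active set in the interior

The relevant profile is

$$
\Pi(t)=t-1+e^{-t}\cos t\quad(t\ge0),\qquad \Pi(t)=0\quad(t\le0).
$$

For $t>0$ we have $L\Pi=4(t-1)$ and $\Pi'=1-e^{-t}(\cos t+\sin t)>0$. Also $\Pi\in C^2(\mathbb R)$ and $\Pi'''(0+)=2$. Thus $\Pi$ is a solution on $\mathbb R$ with load $4(1-t)$, and it defines a profile of type (P1) with $r=1/2$. We shall use that $0\le\Pi(t)\le t$ for $t\ge0$ and that $\Pi(t)\ge ct$ for $t\ge1/64$.

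*Proof of Theorem 1.* Let $x_0\in\mathcal C$ and put

$$
M=|g(x_0)|+\varepsilon|\nabla g(x_0)|.
$$

Since $M\ge|\Phi_\alpha(x_0)|$, every assertion concerns only points at which $\delta:=\varepsilon^2/M$ is smaller than a constant of our choice.

Rotate coordinates so that $\nabla g(x_0)=-|\nabla g(x_0)|e_n$. Define $W$ and $G$ by (3.1) on $B_R$, where $R=\operatorname{dist}(\mathcal C,\Sigma)/(2\varepsilon)$. Put

$$
p=\frac{g(x_0)}M,\qquad q=\frac{\varepsilon|\nabla g(x_0)|}M,\qquad G_0=4(p-qX_n).
$$

Then $|p|+q=1$ and $q-p=\Phi_\alpha(x_0)/M$. Taylor's formula gives

$$
|G-G_0|\le C\delta(1+|X|^2)\ \text{ in }B_R,\qquad \|G-G_0\|_{C^6(\bar B_1)}\le C\delta.\tag{5.1}
$$

A solution with load $G_0$ is

$$
W_0=q\,\Pi(X_n-t_0),\quad t_0=\frac{p-q}q,\quad\text{if }q>0,\qquad W_0=\max(-p,0)\quad\text{if }q=0.
$$

In both cases $0\le W_0\le1+|X|$. Since $w^*$ is bounded in $L^2(\Omega)$ and $M\ge\varepsilon^2$, we have $\|W-W_0\|^2_{L^2(B_R)}\le C\varepsilon^{-n-4}$.

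By (3.2), Lemma 2 applies to $z=W-W_0$ with $F=|G-G_0|$. Its right side is at most $C\delta^2+C\varepsilon^{-n-4}e^{-c/\varepsilon}$. This is bounded by $C\delta^2$, because $\delta\ge c\varepsilon^2$. The interior $H^2$ estimate and the embedding $H^2\subset C$ yield

$$
\sup_{B_1}|W-W_0|\le C\delta.\tag{5.2}
$$

We distinguish three cases.

*Case 1: $q-p>1/64$.* Then $W_0(0)\ge c>0$. By (5.2), $x_0$ is inactive if $\delta$ is small.

*Case 2: $p-q>1/64$.* For $|X_n|\le1/64$ we have $W_0=0$ and $G_0\ge1/16$. Theorem 4 for type (P0) shows that $W=0$ near the origin if $\delta$ is small. Thus $x_0\in\operatorname{int}\mathcal A^*$.

*Case 3: $|p-q|\le1/64$.* Then $q\ge1/4$ and $|t_0|\le1/16$. By (5.1) and (5.2), Theorem 4 applies to $q^{-1}W(\cdot+t_0e_n)$ with the fixed profile $\Pi$. In the ball $B_{1/8}(t_0e_n)$, which contains the origin, we obtain

$$
\{W=0\}=\{X_n\le t_0+h(X')\},\qquad h\in C^\infty,\quad\|h\|_{C^2}\le C\delta.
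$$

Since $t_0=-\Phi_\alpha(x_0)/(qM)$, this proves (a) in Case 3. In Cases 1 and 2, (a) is already established.

If $x_0\in\Gamma^*$, only Case 3 can occur, so $x_0$ is regular. The multiplier of $W$ has surface density $2q+O(\delta)$. By (2.2), $\lambda^*=\frac M4(LW+G)$ as distributions under the change of variables. Its surface density in the original variables is therefore

$$
\frac{M\varepsilon}4\big(2q+O(\delta)\big)=\frac{\varepsilon^2}2|\nabla g(x_0)|+O(\varepsilon^3).
$$

As $\varepsilon^2=2\sqrt\alpha$, this proves (b).

The constants depend only on $\operatorname{dist}(\mathcal C,\Sigma)$, on bounds for finitely many derivatives of the data, and on the bound for $\|w^*\|_{L^2}$. They are therefore uniform for the targets $y_d+t$, $|t|\le1$. □

*Proof of Corollary 1.* For small $\alpha$, Theorem 1(b) shows that $T_\alpha$ is contained in

$$
\{t\in[-1,1]:\ |g(x)+t|\le C\varepsilon^2\text{ and }|\nabla g(x)|\le C\varepsilon\text{ for some }x\in\mathcal C\}.
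$$

As $\varepsilon\downarrow0$, these compact sets decrease to a set of critical values of $-g$. That set has measure zero by Sard's theorem, which gives the first two assertions.

In the nondegenerate case there are finitely many critical points in $\mathcal C$. Every $x\in\mathcal C$ with $|\nabla g(x)|\le C\varepsilon$ lies within $O(\varepsilon)$ of one of them, so $g(x)$ lies within $O(\varepsilon^2)$ of the corresponding critical value. □

## 6 The active set near the boundary

### 6.1 Boundary layer profiles

Fix $\xi\in\Sigma$. In this subsection $y_d,\psi,g$ denote the values at $\xi$. We construct a bounded solution $W_\xi(s)$ on $s>0$, with constant load $4g$, such that

$$
W_\xi(0)=\psi,\qquad W_\xi''(0)=0.\tag{6.1}
$$

The function $K$ satisfies $LK=0$ and

$$
K'=2\sinh t\sin t,\qquad K''=2(\cosh t\sin t+\sinh t\cos t),\qquad K'''=4\cosh t\cos t.
$$

In particular $3\pi/4<\sigma_*<\pi$, and $K,K',K''$ are positive on $(0,\sigma_*)$.

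*(i) The case $y_d<\psi/\theta$.* We take

$$
W_\xi(s)=\psi-y_d(1-e^{-s}\cos s).
$$

The factor $1-e^{-s}\cos s$ ranges over $[0,\theta]$, with its maximum at $s=3\pi/4$. Hence $\inf W_\xi>0$.

*(ii) The case $\psi/\theta<y_d<\psi$.* Let $P(t)=1-e^t(\cos t-\sin t)$. Then $LP=4$, $P(0)=0$, $P'=2e^t\sin t$ and $P'''=4e^t\cos t$. Moreover $P>0$ on $(-\infty,\pi)\setminus\{0\}$, and $P(t)\to1$ as $t\to-\infty$. With $t=\sigma-s$ we put

$$
W_\xi=|g|\big(P(t)+BK(\max(t,0))\big),\qquad B=-\frac{P''(\sigma)}{K''(\sigma)}.
$$

The choice of $B$ gives $W_\xi''(0)=0$. As $\sigma$ runs through $(3\pi/4,\sigma_*)$, $B$ increases from $0$ to $\infty$. Consequently

$$
P(\sigma)-1+BK(\sigma)=\frac{-2\sin2\sigma}{K''(\sigma)}
$$

increases strictly from $1/(\theta-1)$ to $\infty$. The condition $W_\xi(0)=\psi$ is equation (2.3a), which therefore has exactly one solution.

The function $W_\xi$ vanishes only at $s=\sigma$. There it has a profile of type (P2), with $\kappa=2|g|$ and $a=4|g|B$.

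*(iii) The case $y_d>\psi$.* Again with $t=\sigma-s$, put $W_\xi=0$ for $t\le0$ and

$$
W_\xi=g\big(\cosh t\cos t-1+BK(t)\big)\quad\text{for }0\le t\le\sigma,\qquad B=\frac{K'(\sigma)}{K''(\sigma)}.
$$

The second derivative is $g(BK''(t)-K'(t))$. It vanishes at $t=\sigma$ and is positive for $0<t<\sigma$, because $K''/K'=\coth t+\cot t$ is decreasing. Hence $W_\xi>0$ for $0\le s<\sigma$. At $s=\sigma$ we have a profile of type (P1), with $a=4gB$.

The condition $W_\xi(0)=\psi$ is equation (2.3b), since

$$
\cosh\sigma\cos\sigma+BK(\sigma)=\frac{\sinh2\sigma+\sin2\sigma}{K''(\sigma)}.
$$

This function of $\sigma$ has the positive derivative $2K'(\sigma)(\sinh2\sigma-\sin2\sigma)/K''(\sigma)^2$. It increases from $1$ to $\infty$ on $(0,\sigma_*)$, so (2.3b) has exactly one solution.

In each case $W_\xi$ is $C^2$ and piecewise smooth with bounded derivatives, and its parameters depend continuously on $\xi$.

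### 6.2 Proof of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Choose $\rho>0$ so small that, on $\bar\Omega\cap\bar B_{3\rho}(x_0)$, the functions $d$ and $\xi$ are smooth, $\psi$ is positive, and all boundary points belong to the same case as $x_0$.

*Step 1: comparison with the profile.* Let $x_1\in\Omega\cap B_\rho(x_0)$ and $\xi=\xi(x_1)$. We use the variable $X=(x-x_1)/\varepsilon$ on the image $U$ of $\Omega\cap B_\rho(x_1)$, and put

$$
W=w^*(x),\qquad s=\frac{d(x)}\varepsilon,\qquad \widetilde W=\frac{\psi(x)}{\psi(\xi)}W_\xi(s),\qquad F=C\big(d(x_1)+\varepsilon(1+|X|)\big).
$$

Then $\widetilde W\ge0$, and $z=W-\widetilde W$ vanishes on the rescaled boundary $\Sigma$.

Let $v\in H^2(U)\cap H^1_0(U)$ vanish near $|X|=\rho/\varepsilon$. If $W+v\ge0$, then (2.1) gives

$$
\int\Delta W\Delta v+4\int(W+g(\xi))v\ge-\int F(|\Delta v|+|v|).\tag{6.2}
$$

In the variable $X$ we have $|\nabla s|=1$ and $\Delta s=O(\varepsilon)$. Hence $\widetilde W=W_\xi(s)+O(F)$ and $\Delta\widetilde W=W_\xi''(s)+O(F)$. Since $W_\xi''(0)=0$,

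$$
\int W_\xi''(s)\Delta v=-\int W_\xi'''(s)\,\nabla s\cdot\nabla v.
$$

We integrate by parts once more, on each side of $\{s=\sigma\}$, and use the equation for $W_\xi$. After enlarging the constant in $F$, this gives

$$
\Big|\int\Delta\widetilde W\Delta v+4\int(\widetilde W+g(\xi))v-\int v\,d\mu\Big|\le\int F(|\Delta v|+|v|).\tag{6.3}
$$

Here $\mu=0$ in case (i), and $\mu=a\,dS|_{\{s=\sigma\}}$ in case (ii). In case (iii), $\mu=a\,dS|_{\{s=\sigma\}}+4g(\xi)\,dX|_{\{s>\sigma\}}$. In each case $\mu\ge0$ and $\widetilde W=0$ on its support.

Let $\varphi\in C_c^\infty(B_{\rho/\varepsilon})$ with $0\le\varphi\le1$. Use $v=-\varphi^4z$ in (6.2) and $v=\varphi^4z$ in (6.3). Since $\int\varphi^4z\,d\mu\ge0$, we obtain (3.3) with $\Lambda=0$ and with $2F$ in place of $F$. Also $\|z\|^2_{L^2(U)}\le C\varepsilon^{-n}$.

We now apply Lemma 2, followed by the local $H^2$ estimate for the Dirichlet Laplacian. The constant in that estimate is uniform, because the rescaled boundaries are uniformly smooth. The conclusion is

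$$
\sup_{U\cap B_1}|W-W_\xi(s)|\le C\big(\varepsilon+d(x_1)\big).\tag{6.4}
$$

*Step 2: the active set.* In case (i), (6.4) gives $w^*(x_1)>0$ whenever $\varepsilon+d(x_1)$ is small. This proves (i).

In the other cases, fix $r\le1$ smaller than all the values $\sigma(\xi)$ in question. We follow the inner normal from $\xi$ and write $s_1=d(x_1)/\varepsilon$. Throughout, $\varepsilon$ and $d(x_1)$ are below a small constant independent of $\xi$.

If $s_1\le\sigma-r/8$, then $W_\xi(s_1)\ge c>0$, and $x_1$ is inactive by (6.4). In case (ii) the same holds for $s_1\ge\sigma+r/8$.

In case (iii) with $s_1\ge\sigma+r/8$, we have $W_\xi(s)=0$ on $B_{r/8}$. The load of $W$ differs from $4g(\xi)>0$ by $O(\varepsilon+d(x_1))$ in $C^6$. Theorem 4 for type (P0) gives $x_1\in\operatorname{int}\mathcal A^*$.

For the remaining part of the normal, take $x_1$ with $s_1=\sigma$ and let $e_n$ point towards $\Sigma$. On $B_r$ we have $\sigma-s=X_n+O(\varepsilon)$. By (6.4), Theorem 4 applies with $\delta=C\varepsilon$, for type (P2) in case (ii) and type (P1) in case (iii). The profiles form a compact family, so the constants are uniform in $\xi$. In $B_{r/4}$ the free boundary is therefore a smooth graph $X_n=h(X')$ with $\|h\|_{C^2}\le C\varepsilon$.

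Thus each normal segment meets $\Gamma^*$ exactly once and transversally, at a distance $\varepsilon\sigma_\alpha(\xi)$ with $\sigma_\alpha=\sigma+O(\varepsilon)$. By transversality, $\sigma_\alpha$ is smooth. This proves the descriptions of $\mathcal A^*$. In case (ii), (4.2) gives on the sheet

$$
u^*+\Delta\psi=\Delta w^*=\varepsilon^{-2}\big(2|g(\xi)|+O(\varepsilon)\big),
$$

which is the stated formula. □

*Proof of Corollary 2.* In case (a), finitely many neighborhoods from Theorem 2(i) and (iii) cover a collar of $\Sigma$. On the compact remainder we have $|g|+|\nabla g|\ge c>0$. Hence $|g|+\varepsilon|\nabla g|>C\varepsilon^2$ there for small $\varepsilon$, and Theorem 1(b) applies. So all points of $\Gamma^*$ are regular.

If $g$ is positive somewhere, Theorem 1(a) shows that $\mathcal A^*$ has interior points. Otherwise $g<0$ on $\bar\Omega$, since an interior zero would be a critical point. Then $\mathcal A^*=\emptyset$ by Theorems 1(a) and 2(i).

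Assertion (b) follows from Theorem 2(ii).

Both conditions are open. If $y_d/\psi$ meets $[1/\theta,1]$ on $\Sigma$, adding a suitable small constant to $y_d$ produces (b). If it does not, adding a suitable small constant produces (a), by Sard's theorem. □

### 6.3 Examples

*Example 1* The first test problem of [11] has $\Omega=(-1,1)^2$, $\psi=1$ and $y_d=1.2$. For small $\alpha$, and outside fixed neighborhoods of the corners, the inactive set is a strip along $\Sigma$ with a smooth inner boundary. Its width is $\sigma(4\alpha)^{1/4}+O(\sqrt\alpha)$, where $\sigma\approx1.96$ solves (2.3b) with right side $6$.

*Example 2* Let $\Omega$ be smooth, and let $y_d-\psi$ change sign on a connected component of $\Sigma$. Then $y_d/\psi$ takes values in $(1/\theta,1)$ on that component. Hence (A1) fails for all small $\alpha$, even when $\{y_d=\psi\}$ is a smooth hypersurface transversal to $\Sigma$.

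*Example 3* Let $0\in\Omega$ and $y_d=\psi-x_n^2+\tau\varepsilon^2$ with $0<\tau<1$. Use (3.1) with $x_0=0$ and $M=\varepsilon^2$. The limiting load $4(\tau-X_n^2)$ has the solution

$$
W_0=X_n^2-\tau+\tau e^{-|X_n|}(\cos X_n+\sin|X_n|).
$$

This is a profile of type (P2) with $\kappa=2-2\tau$ and $a=8\tau$. Positivity follows from $1-e^{-t}(\cos t+\sin t)\le t^2$ for $t\geq0$. As in section 5, Lemma 2 and Theorem 4 produce sheet points near the origin for small $\alpha$, and $g=(\tau+o(1))\varepsilon^2$ at these points. The threshold $C\varepsilon^2$ in Theorem 1(b), which is uniform under constant shifts of the target, therefore cannot be replaced by $o(\varepsilon^2)$.

## 7 Conclusions

For generic smooth data on a smooth domain and sufficiently small control cost, the validity of (A1)–(A3) can be read off from the values of $y_d/\psi$ on the boundary. When the criterion holds, the free boundary formulation of [11] is justified without any assumption on the unknown solution. Theorems 1 and 2 then give an explicit initial interface within $O(\sqrt\alpha)$ of the optimal one. When it fails, the active set contains a smooth sheet, and a geometric method has to represent sheets as well as regions.

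The results are limited to small $\alpha$, and we have not computed the thresholds $\alpha_0$. They do not describe the active set near degenerate zeros of $y_d-\psi$, near corners, or near boundary points where $y_d/\psi$ equals $1$ or $1/\theta$. Convergence of the level set iteration is not addressed.

## Appendix A. Proof of Proposition 1

Case (P0) is immediate: if $G_0+f>0$, then $w=0$ solves (3.4).

In the other cases we flatten the interface and use the implicit function theorem. To avoid a loss of derivatives we use a regularizing change of variables, as in [13], and the good unknown of Alinhac [2].

Let $Q^\pm=Q\cap\{\pm X_n>0\}$. In case (P1) put $m=2$ and $D=Q^+$. In case (P2) put $m=1$ and $D=Q^+\cup Q^-$. Jumps across $X_n=0$ are written in square brackets.

**The change of variables.** Fix $\chi\in C_c^\infty(-r,r)$ equal to $1$ near $0$. For $h\in\mathcal H:=H^{15/2-m}(\mathbb T)$ with Fourier coefficients $\hat h_k$, put

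$$
H(X)=\sum_k\hat h_k\,\chi(\langle k\rangle X_n)\,e^{ik\cdot X'},\qquad \langle k\rangle=(1+|k|^2)^{1/2}.
$$

Parseval's identity and scaling in $X_n$ give, for integers $j,l\ge0$ and multi-indices $\beta$,

$$
\|X_n^j\,\partial^\beta H\|_{H^l(Q)}\le C\|h\|_{H^{l+|\beta|-j-1/2}(\mathbb T)}.\tag{A.1}
$$

In particular $H\in H^6(Q)\subset C^4(\bar Q)$. For small $h$, the map $T(X)=(X',X_n+H(X))$ is a $C^4$ diffeomorphism of $\bar Q$. It is the identity near $X_n=\pm r$, and it maps $\{X_n=0\}$ onto the graph of $h$.

Let $\mathcal Z$ consist of all $Z\in H^8(D)$ with $Z=\partial_nZ=0$ on $\partial D$, from both sides where applicable, and with

$$
\partial_n^2Z=0\ \text{ in case (P1)},\qquad[\partial_n^2Z]=0\ \text{ in case (P2)},\qquad\text{on }X_n=0.
$$

In case (P1) we extend $Z$ by zero to $Q^-$. On $D$ define

$$
\mathcal F(h,Z,f)=\Big(L\big((w_0+Z)\circ T^{-1}\big)+G_0+f\Big)\circ T.
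$$

Then $\mathcal F(0,0,0)=0$.

**Differentiability.** We claim that $\mathcal F$ is a $C^1$ map from a neighborhood of zero in $\mathcal H\times\mathcal Z\times C^6(\bar Q)$ into the Banach algebra $H^4(D)$.

Write $V=w_0+Z$. Under $T$, the derivative $\partial_i$ becomes $\partial_i-(1+\partial_nH)^{-1}\partial_iH\,\partial_n$. The transformed bilaplacian of $V$ is thus a finite sum of terms

$$
R(\nabla H)\,\partial^{\beta_1}H\cdots\partial^{\beta_p}H\ \partial^\gamma V,\qquad |\beta_i|\ge2,\quad|\gamma|\ge1,\quad|\gamma|+\sum_i(|\beta_i|-1)=4,
$$

where $R$ is rational and regular at zero.

Put $j_i=\max(|\beta_i|-4+m,0)$ and $j=\max(m+1-|\gamma|,0)$. By (A.1), the map $h\mapsto X_n^{j_i}\partial^{\beta_i}H$ is bounded and linear into $H^4$. All derivatives of $V$ of order at most $m$ vanish on $X_n=0$. By Hardy's inequality, $V\mapsto X_n^{-j}\partial^\gamma V$ is therefore also bounded and linear into $H^4(D)$.

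We have $\sum_ij_i\le j$. Indeed, for $m=2$ and $p\ge1$ the sum equals $4-|\gamma|-p\le3-|\gamma|$. For $m=1$ it is nonzero only if $p=1$, $|\beta_1|=4$ and $|\gamma|=1$, and then both sides equal $1$.

Each term is consequently a product of smooth $H^4$-valued functions of $(h,Z)$. The remaining composition $(f,H)\mapsto(G_0+f)(X',X_n+H)$ is $C^1$ into $H^4$ for $f\in C^6$, and it is $C^\infty$ in $H$ for smooth $f$. This proves the claim.

**The linearization.** Since $Lw_0+G_0=0$ in $D$, the derivative of $\mathcal F$ with respect to $(h,Z)$ at zero is

$$
(h,Z)\mapsto Lv,\qquad v=Z-Hw_0'.
$$

On each part of $D$, $w_0'$ is $X_n^m$ times a smooth function. Hence $v\in H^8(D)$ by (A.1). On the outer boundary, $v=\partial_nv=0$. On $X_n=0$ we find

$$
\text{(P1):}\quad v=\partial_nv=0,\quad\partial_n^2v=-ah,
$$

$$
\text{(P2):}\quad v=0,\quad\partial_nv=-\kappa h,\quad[\partial_n^2v]=-ah.
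$$

These identities are clear for trigonometric polynomials $h$, and they extend by density.

By the trace theorem, $h\in\mathcal H$ is recovered continuously from $v$, and then so is $Z=v+Hw_0'$. Thus $(h,Z)\mapsto v$ is an isomorphism onto the space of those $v\in H^8(D)$ that satisfy the outer boundary conditions and, on $X_n=0$,

$$
\text{(P1):}\quad v=\partial_nv=0,\qquad\qquad \text{(P2):}\quad v=0,\quad[\partial_nv]=0,\quad[\partial_n^2v]=\frac a\kappa\,\partial_nv.
$$

The operator $L$ maps this space isomorphically onto $H^4(D)$. In case (P1) this is the Dirichlet problem for $L$.

In case (P2), split $v$ into its even and odd parts in $X_n$. The even part solves the Dirichlet problem in $Q^+$. The odd part solves the problem in $Q^+$ with $v=0$ and $\partial_n^2v=\frac a{2\kappa}\partial_nv$ on $X_n=0$. Its quadratic form is

$$
\int_{Q^+}\big((\Delta v)^2+4v^2\big)+\frac a{2\kappa}\int_{\{X_n=0\}}(\partial_nv)^2,
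$$

which is coercive. Its boundary conditions on $X_n=0$ are a lower order perturbation of the Navier conditions. Both problems are uniquely solvable by the Lax–Milgram theorem, and elliptic regularity [16] gives solutions in $H^8$.

**The perturbed solution.** For small $f$, the implicit function theorem provides a locally unique solution of $\mathcal F(h,Z,f)=0$, with

$$
\|h\|_{\mathcal H}+\|Z\|_{H^8(D)}\le C\|f\|_{C^6}.
$$

Put $w=(w_0+Z)\circ T^{-1}$. On $D$ we have $w_0\ge c|X_n|^{m+1}$ and $|Z|\le C\delta|X_n|^{m+1}$. For small $\delta$ it follows that $w\in\mathcal K$ and that $\{w=0\}$ is the stated set.

The function $w$ is $C^2$ in $Q$ and $C^4$ up to the graph of $h$ from either side. Hence (4.1) holds, with $\tilde a$ equal to the jump of the normal derivative of $\Delta w$. The bounds for $h$ and $Z$ give (4.2). For small $\delta$ we have $\tilde a>0$, and in case (P1) also $G>0$ on $\{w=0\}$. So $Lw+G$ is a nonnegative measure concentrated on $\{w=0\}$. This implies (3.4), and therefore $w=S(G)$.

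All constants are controlled by $r$, by bounds for finitely many derivatives of the profile, and by the positive lower bounds used above. They are thus uniform on compact families.

**Smoothness.** We use the parameter trick of Angenent [3]. The map $\mathcal F$ commutes with translations in $X'$. By local uniqueness, the solution for $f(X'+b,X_n)$ is the translate of $(h,Z)$ by $b$. For $f\in C^\infty$, the map

$$
(h,Z,b)\mapsto\mathcal F\big(h,Z,f(\cdot+b,\cdot)\big)
$$

is $C^\infty$, and its derivative in $(h,Z)$ is invertible at the solution. Hence $b\mapsto h(\cdot+b)$ is a $C^\infty$ map into $\mathcal H$, which means that $h\in C^\infty(\mathbb T)$.

Finally, on each inactive side $w$ solves $Lw=-G$ with vanishing Dirichlet data on a smooth graph. It is therefore smooth up to that graph. □
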